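# Near-Linear Total Time for Updates and Approximate Queries in Probabilistic Circuits with Model-Drawn Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast update and query algorithms for Bayesian networks rely on a fixed tree. Many tractable models, including sum-product networks and stochastic grammars, have no such tree, and a single observation can force a nearly complete re-evaluation. We give a randomized data structure for every smooth, decomposable probabilistic circuit. For a circuit of size $S$, it absorbs an observation in $O(1)$ time and answers $Q$ interleaved queries in $\tilde O(S+Q)$ total time, at any constant accuracy. Re-evaluation takes $O(SQ)$. We assume that evidence is only added and that its values are drawn from the model. The choice of operations may depend on all observed values, but not on the answers. Accuracy means expected squared error, averaged over the queries. For a fixed stochastic context-free grammar on $n$ words, the method answers each of $n$ queries in $O(n^{1.38})$ arithmetic operations, whatever the order in which the words are revealed.

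## 1 INTRODUCTION

A probabilistic model that is used in real time must alternate between absorbing evidence and reporting beliefs. Delcher, Grove, Kasif and Pearl [DGKP95] showed that in a causal tree both operations take logarithmic time. For bounded domains, observing all the variables one by one, with a query after each, therefore costs little more than a single propagation. We ask how far this phenomenon extends.

Tree contraction carries it to join trees, at a price. With $N$ cliques of domain size $K$ and separators of domain size $L$, an update takes $O(KL^2\log N)$ time [DGKP95]. Later work also allows the structure to change [SAIM11]. However, many tractable models have no small join tree at all. The usual common language for them is the *probabilistic circuit* [Dar03, PD11]. It covers join trees, networks compiled using local structure, sum-product networks and parsing charts. A circuit may split its variables differently in different branches, and this can make it exponentially smaller than any representation that follows one tree [BCMS16].

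For general circuits, the standard incremental method recomputes the gates that depend on the changed input [DP97]. These may be almost all of the gates. Faster methods need further structure. Liu, Mandt and Van den Broeck [LMV22] compute all successive conditionals quickly when the circuit follows a fixed tree and the variable order is chosen to suit it. Feng, He, Sun and Yin [FHSY21] maintain samples from a changing Markov random field, under a condition that keeps correlations weak.

We show that, for approximate inference on evidence generated by the model, a whole session costs about as much as one evaluation of the circuit. No condition is placed on treewidth, depth or strength of correlation. The restrictions are as follows:

- Evidence is never retracted, and its values come from one sample of the model.
- The user may choose what to observe and ask by looking at all earlier values, but not at our answers.
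- The error bound is on the expected squared error, averaged over the queries.

Section 2 proves the main result. For a circuit of size $S$ and mean squared error $\varepsilon^2$, an update takes $O(1)$ time, and each of $Q$ queries takes $\tilde O(\varepsilon^{-2}+\varepsilon^{-4}S/Q)$ time in the worst case when $Q$ is known. The total time is the same, up to a logarithm, when it is not. For a join tree with $Q=N$ and constant $\varepsilon$, this is $\tilde O(K)$ per query, with no factor $L^2$.

Section 3 applies the method to stochastic grammars, where it can use a parser that is faster than evaluating the circuit. Section 4 makes the error bound hold for each individual query when the operations are announced in advance. Section 5 lets the user react to our answers, at the cost of a factor $\tilde O(\sqrt Q)$. Section 6 discusses what cannot be improved.

We count arithmetic operations, comparisons and random draws on real numbers at unit cost. The notation $\tilde O$ hides factors polylogarithmic in $S$, $Q$ and $1/\varepsilon$.

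## 2 PROBABILISTIC CIRCUITS

Let $X=(X_1,\dots,X_n)$, $n\ge2$, be variables with finite domains. A **circuit** is a directed acyclic graph of gates with one output. The **scope** of a gate is the set of variables that occur below it. There are three kinds of gate:

1. An input gate is an indicator $[X_v=x]$.
2. A product gate multiplies two children with disjoint scopes (decomposability).
3. A sum gate takes a nonnegative combination of children with equal scopes (smoothness).

The size $S$ is the number of gates and wires. The output has all the variables in its scope, and the distribution of $X$ is proportional to its value. Setting all indicators of the unobserved variables to 1 sums those variables out, so one posterior can be computed in $O(S)$ time [Dar03].

In a **session**, $X$ is drawn from this distribution and a user issues operations at times $1,\dots,T$. An *update* names a variable and reveals its value. A *query* names $v$ and $x$ and asks for
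$$Bel_t(X_v=x)=P(X_v=x\mid H_t),$$
where $H_t$ is the history of operations and revealed values through time $t$. Each operation may depend on the values revealed earlier, and on private randomness that is independent of $X$ and of the data structure.

In the proofs we condition on the private randomness, so that the user is deterministic. A given history then occurs exactly when $X$ agrees with the values recorded in it. Conditioning on $H_t$ is therefore ordinary conditioning on the evidence.

**Theorem 1:** For every circuit and every $0<\varepsilon<1/2$ there is a randomized data structure with preprocessing time $O(\varepsilon^{-2}S\log n)$ and update time $O(1)$, whose $q$-th query takes worst-case time
$$O\!\left(\varepsilon^{-2}\log^2 n+\varepsilon^{-4}\,\frac{S}{q}\,\log^4 n\,\log S\right).$$
In every session and for every $Q$, the expected sum of the squared errors of the first $Q$ answers is at most $\varepsilon^2Q$. If this guarantee is needed for only one value of $Q$, known in advance, then $q$ may be replaced by $Q$ in the time bound.

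## 2.1 A SIMPLE APPROACH

One might recompute all beliefs now and then, and answer from the stored values in between. This fails even when the variables form independent pairs of equal random bits. The user observes one member of a pair and at once asks about the other, so nearly every answer is wrong.

The approach does work for a *single* hidden variable, because the evidence can carry only a limited amount of information about it. The following standard fact makes this precise. We write $D(\cdot\|\cdot)$ for relative entropy, with natural logarithms.

**Lemma 2:** Let $Z$ be a random variable with at most $e^h$ values, let $\nu_t$ be its distribution given $H_t$, and put
$$\delta_t=E\,[D(\nu_t\|\nu_{t-1})\mid H_{t-1}]\ge0 .$$
For every fixed time $\sigma$ and every stopping time $\theta$ with $\sigma\le\theta\le T$,
$$E\,D(\nu_\theta\|\nu_\sigma)=E\sum_{\sigma<t\le\theta}\delta_t .$$
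Moreover, $E\sum_{t=1}^T\delta_t\le h$.

**Proof:** Almost surely the supports of the $\nu_t$ decrease, so all terms are finite. For $t>\sigma$,
$$D(\nu_t\|\nu_\sigma)=D(\nu_t\|\nu_{t-1})+\sum_z\nu_t(z)\ln\frac{\nu_{t-1}(z)}{\nu_\sigma(z)} .$$
Since $E[\nu_t\mid H_{t-1}]=\nu_{t-1}$, the right side has conditional expectation $\delta_t+D(\nu_{t-1}\|\nu_\sigma)$. Optional stopping gives the first claim. For $\sigma=0$ and $\theta=T$, its left side is the mutual information of $Z$ and $H_T$, which is at most $h$. ∎

Thus an old posterior sample of $Z$ is usually almost as good as a fresh one. We shall find a variable $Z$ whose value breaks the circuit into independent parts. We keep an old sample of $Z$ and treat the parts recursively, resampling the smaller parts more often.

## 2.2 SPLITTING A CIRCUIT

We isolate the property that we need, since it will be used again in Section 3. A **piece** $C$ is a distribution $P_C$ on a possibly empty set $V(C)$ of variables, together with a cost $s(C)\ge0$. Pieces are of two kinds.

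A *terminal* piece has at most one variable, and can be sampled in time $O(1+s(C))$.

An *internal* piece has $s(C)\ge1$ and is a mixture of products of other pieces:
$$P_C=\sum_c p_c\;P_{C_{c,1}}\,P_{C_{c,2}}\,P_{C_{c,3}},\qquad p_c>0. \tag{1}$$
We call $c$ a **component** and the $C_{c,i}$ its factors. For each $c$, the sets $V(C_{c,i})$ must partition $V(C)$, and $\sum_i s(C_{c,i})\le s(C)$. We also require a procedure that, given evidence on $V(C)$, draws $c$ from its posterior and writes down its factors in $O(s(C))$ time. If the evidence has probability zero under $P_C$, the procedure draws from the prior.

A model is **$(S,d,h)$-splittable** if it is an internal piece of cost $S$, every chain of successive factors starting from it contains at most $d$ internal pieces, and every mixture has at most $e^h$ components.

**Lemma 3:** A circuit of size $S$ on $n$ variables is $(S,\lceil\log_2 n\rceil,\ln S)$-splittable.

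**Proof:** The pieces are circuits, and cost is size. Consider a circuit on $m\ge2$ variables, and write $f_u$ for the function computed by gate $u$. Call a gate *large* if its scope has more than $m/2$ variables. The output is large and the inputs are not. All children of a large sum gate are large, and a product gate has at most one large child. Let $F$ be the set of large product gates that have no large child.

For large $u$ and $g\in F$, define $R_{u,g}$ as follows:

1. If $u\in F$, then $R_{u,g}$ is 1 for $u=g$ and 0 otherwise.
2. If $f_u=\sum_i w_if_{u_i}$, then $R_{u,g}=\sum_i w_iR_{u_i,g}$.
3. If $f_u=f_{u'}f_{u''}$ with $u'$ large, then $R_{u,g}=R_{u',g}\,f_{u''}$.

By induction, $f_u=\sum_{g\in F}R_{u,g}f_g$. If $g_1,g_2$ denote the children of $g$, we obtain
$$f_{\rm out}=\sum_{g\in F}f_{g_1}\,f_{g_2}\,R_{{\rm out},g}.$$
Dropping the terms that vanish identically and normalizing gives (1).

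The recursion, restricted to the ancestors of $g$, is itself a circuit for $R_{{\rm out},g}$, on the variables outside the scope of $g$. Ancestors with the same scope as $g$ become constants, which we evaluate. A product with a constant becomes a sum gate with one child. If the output is a constant, the factor is a terminal piece with no variables and cost 0.

This circuit uses only large gates and gates whose scopes are disjoint from that of $g$. The circuit for $f_{g_i}$ uses only gates whose scopes lie within that of $g_i$. So the three circuits share no gates, and their total size is at most the original size. Each has at most $m/2$ variables, which gives the bound on $d$. They can be extracted by graph search in linear time.

Finally, the posterior of $g$ is proportional to $f_gR_{{\rm out},g}$, evaluated at the evidence. One upward pass computes every $f_u$. The number $R_{{\rm out},g}$ is a weighted sum over the paths from the output to $g$, so one downward pass computes it for every $g$. ∎

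This decomposition is the one used to balance arithmetic circuits [Hya79, VSBR83, RY08]. Balancing keeps all the components, and so increases the size polynomially. We keep only one component at a time, and its factors fit within the original size.

## 2.3 THE DATA STRUCTURE

Fix an $(S,d,h)$-splittable model. An update records the revealed value together with its time, and does nothing else. Let $\nu^C_t$ be the posterior of the component of $C$ given the evidence on $V(C)$ through time $t$.

The procedure BUILD$(C,\sigma)$ creates a tree of pieces, using only the evidence recorded by time $\sigma$. For internal $C$, it draws $c$ from $\nu^C_\sigma$ and builds the three factors recursively. For terminal $C$, it stores a sample from $P_C$. Every call uses fresh randomness. The costs at each depth of the tree sum to at most $s(C)$. Hence, for internal $C$, BUILD takes at most $\kappa\,s(C)\,d$ steps for a constant $\kappa$.

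The data structure is one such tree, initially the result of BUILD on the whole model at time 0. Each internal node may also own a **job**, which is a call of BUILD that runs in the background, with a counter called its **credit**.

The basic query names a nonempty set $U$ of variables and a positive integer **budget** $b$, and returns a sample of $X_U$. The user may choose the budget adaptively as well. The query calls the procedure of Figure 1 at the root.

---

FUNCTION VISIT$(C,U,b)$, at time $t$

If $C$ is terminal, return the observed value of its variable if there is one, and the stored sample otherwise. If $C$ is internal:

1. If $C$ has no job, or if $b\ge s(C)$, start the job BUILD$(C,t)$ with credit 0, discarding any previous job of $C$.
2. Add $b$ to the credit, and run the job for up to $\kappa bd$ steps.
3. If the credit is at least $s(C)$, **install** the job: replace the subtree at $C$ by its result. No node of the new subtree has a job.
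4. Call VISIT on each child whose variables meet $U$, and return the combined values.

Figure 1: The query procedure.

---

A job has finished by the time it is installed, and installation changes one pointer. A query visits at most $|U|d$ internal nodes, so it takes $O(|U|\,b\,d^2)$ time in the worst case. The time of an installation depends only on credits, and never on the actual running time of the job.

Background rebuilding is a standard device [Ove83]. Conditioning to split a model recursively underlies Darwiche's recursive conditioning [Dar01]. Keeping a sample whose parts are refreshed at different rates appears in decayed MCMC filtering [MPRP02], where the analysis rests on mixing. Our analysis instead charges errors to entropy, in the spirit of the pinning arguments of [Mon08, RT12]. The difficulty here is that the decomposition is itself random, and is resampled as the session proceeds.

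## 2.4 THE ERROR OF ONE QUERY

From now on we regard pieces reached through different components as distinct. Each piece then has a unique chain of ancestors.

Fix a history and an internal piece $C$, which need not be in the current tree. The **schedule of $C$** is obtained by following the rules for starting, crediting and installing jobs along the chain from the root to $C$, *as though every BUILD reproduced that chain*. A query visits those members of the chain whose variables meet $U$. An installation cancels the jobs lower in the chain, and the installed job becomes the **supplier** of $C$. The preprocessing counts as a job that is started and installed at time 0.

Let $\sigma(C,t)$ be the starting time of the supplier of $C$ after operation $t$. The schedule through time $t$ is determined by $C$ and $H_t$.

For the analysis, we generate $X$ itself by an independent call of BUILD at time 0, reading $X$ from the terminal pieces. By (1), this gives the correct distribution. We call the result the **true tree**, and write $\mathcal E_C$ for the event that it contains $C$.

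Given $\mathcal E_C$, the component of $C$ and the variables $V(C)$ follow (1), independently of all other variables. So $\nu^C_t$ is the distribution of the true component of $C$ given $\mathcal E_C$ and $H_t$. In particular,
$$P(\mathcal E_{C_{c,i}}\mid H_t)=P(\mathcal E_C\mid H_t)\,\nu^C_t(c). \tag{2}$$

For a query on $U$ at time $t$, let $Bel_t$ be the posterior of $X_U$. Let $\mu_t$ be the distribution of the returned sample, given the history.

**Lemma 4:**
$$D(Bel_t\|\mu_t)\le\sum_{C}P(\mathcal E_C\mid H_t)\;D\big(\nu^C_t\,\big\|\,\nu^C_{\sigma(C,t)}\big),$$
where the sum is over the internal pieces whose variables meet $U$.

**Proof:** Fix the history. For a piece $C$, consider the last installation through time $t$ at a proper ancestor of $C$, according to the schedule of its parent. If there is none, take the preprocessing. Build $C$ from the evidence available when that job started. Then apply to the resulting tree all queries that meet $V(C)$, from the installing query through time $t$. Let $\mu^C$ be the distribution of the values returned at time $t$. For the root, $\mu^C=\mu_t$.

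In this experiment the jobs of an internal piece $C$ follow its schedule. The component present at time $t$ was therefore drawn by a predetermined job, from $\nu^C_{\sigma(C,t)}$. Given that this component is $c$, the three subtrees were built independently by that same job. Since its installation they have received predetermined queries and used independent randomness. These are exactly the experiments that define the $\mu^{C_{c,i}}$. Hence
$$\mu^C=\sum_c\nu^C_{\sigma(C,t)}(c)\prod_i\mu^{C_{c,i}} .$$

Let $Bel^C$ be the posterior of $X_{U\cap V(C)}$ under $P_C$ at time $t$. By (1),
$$Bel^C=\sum_c\nu^C_t(c)\prod_i Bel^{C_{c,i}} .$$
The chain rule and the data processing inequality now give
$$D(Bel^C\|\mu^C)\le D\big(\nu^C_t\|\nu^C_{\sigma(C,t)}\big)+\sum_c\nu^C_t(c)\sum_i D\big(Bel^{C_{c,i}}\|\mu^{C_{c,i}}\big).$$
The left side is zero for terminal pieces and for pieces that do not meet $U$. Expanding from the root and using (2) proves the lemma.

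Only pieces with $P(\mathcal E_C\mid H_t)>0$ enter the expansion. These are consistent with the evidence at time $t$ and at all earlier times, so every posterior used above is defined. ∎

The weights in Lemma 4 refer to the true tree, which does not change during the session. We therefore never have to analyze how the data structure behaves inside a wrongly sampled piece.

## 2.5 THE ERROR OF A SESSION

**Theorem 5:** Let $M=2Sd(d+1)h$. In every session on an $(S,d,h)$-splittable model,
$$E\sum_{\text{queries }t}b_t\;D(Bel_t\|\mu_t)\le M,$$
where $b_t$ is the budget of the query at time $t$.

**Proof:** By Lemma 4, the left side is at most $\sum_C P(\mathcal E_C)\,W(C)$, where
$$W(C)=E\Big[\sum_t b_t\,D\big(\nu^C_t\|\nu^C_{\sigma(C,t)}\big)\;\Big|\;\mathcal E_C\Big]$$
and $t$ ranges over the queries that meet $V(C)$. The internal pieces of the true tree occupy at most $d$ depths, with total cost at most $S$ at each. Thus $\sum_C P(\mathcal E_C)\,s(C)\le Sd$, and it suffices to prove that
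$$W(C)\le 2\,s(C)\,(d+1)\,h .$$

Fix $C$ and condition on $\mathcal E_C$. Lemma 2 applies to the true component of $C$, with $\nu_t=\nu^C_t$. In the schedule of $C$, call a job *alive* while it is owned by a member of the chain or is the supplier of $C$. Call a query at time $t$ a *stale use* of a job if it meets $V(C)$, the job is the supplier after that query, and the job started before $t$. Only stale uses contribute to $W(C)$. We need two observations.

1. *At most $d+1$ jobs are alive between consecutive operations.* Each member of the chain owns at most one, and there is one supplier.

2. *The stale uses of one job have total budget less than $2s(C)$.* A query with budget at least $s(C)$ starts and installs a job at $C$, so it is not a stale use. At most one stale use installs the job at $C$ itself, and its budget is less than $s(C)$. All the other stale uses credit the next job of $C$ without installing it, so their budgets total less than $s(C)$.

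Index the possible jobs by their starting time $\sigma$ and their depth. For one such index, let $\eta$ be the time at which the job ceases to be alive, or $T$ if it never does. Put $\eta=\sigma$ if the job is never started.

Number the units of budget in the job's stale uses in order of time. For each integer $1\le j\le 2s(C)$, let $\theta_j$ be the time of the $j$-th unit, or $\eta$ if there is no such unit. Each $\theta_j$ is a stopping time with $\sigma\le\theta_j\le\eta$. By observation 2 and Lemma 2, this index contributes to $W(C)$ at most
$$\sum_j E\,D(\nu_{\theta_j}\|\nu_\sigma)\le 2\,s(C)\;E\sum_{\sigma<t\le\eta}\delta_t . \tag{3}$$

By observation 1, each time $t$ lies in at most $d+1$ of the intervals $(\sigma,\eta]$. Summing (3) over all indices gives
$$W(C)\le2s(C)(d+1)\,E\sum_t\delta_t\le 2s(C)(d+1)h. \qquad ∎$$

The bound does not grow with the length of the session. Doubling the time spent on every query halves the bound on the total error.

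**Proof of Theorem 1:** By Lemma 3, $M=O(S\log^2n\log S)$. Run $r=\lceil 1/(2\varepsilon^2)\rceil$ independent copies of the data structure, sharing one record of the evidence. Give the $q$-th query the budget $\lceil M/(\varepsilon^2q)\rceil$ and the set $U=\{v\}$. Answer with the fraction of copies that return $x$.

Given the history, this answer has mean $\mu_t(x)$ and variance at most $1/(4r)\le\varepsilon^2/2$. By Pinsker's inequality, its squared bias is at most $D(Bel_t\|\mu_t)/2$.

Each of the first $Q$ budgets is at least $M/(\varepsilon^2Q)$. By Theorem 5, the relative entropies of these queries have expected sum at most $\varepsilon^2Q$. The error bound follows. If $Q$ is known, use the budget $\lceil M/(\varepsilon^2Q)\rceil$ throughout. Preprocessing takes $O(rSd)$ time and a query takes $O(rbd^2)$. ∎

## 3 EXAMPLE: STOCHASTIC GRAMMARS

Fix a stochastic context-free grammar in Chomsky normal form. Let $X$ be a sentence drawn from it, conditioned on having length $n$. The parsing chart is a circuit of size $O(n^3)$, so Theorem 1 applies. We can do better, because Theorem 5 allows the pieces to be sampled by any algorithm. Let $\omega$ be the exponent of matrix multiplication.

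**Theorem 6:** Fix the grammar, $\varepsilon>0$ and $\alpha>\omega$. After $\tilde O(n^\alpha)$ preprocessing, a session with $n$ queries can be served in worst-case time $O(1)$ per update and $\tilde O(n^{\alpha-1})$ per query. The expected squared error, averaged over the queries, is at most $\varepsilon^2$.

**Proof:** We show that the model is splittable with $S\le n^\alpha$ and $d,h=O(\log n)$. The proof of Theorem 1 then applies unchanged.

A piece is a nonterminal $A$ together with a sequence of $m$ *slots*. A slot is either a word position or a *hole* labeled by a nonterminal. A hole can be derived only from its label, with weight 1. The distribution of the piece is proportional to the total weight of the parse trees with root $A$ over these slots. Its cost is $(m-1)^\alpha$, and it is terminal if $m=1$.

For $m\ge2$, every parse tree has a unique node that covers more than $m/2$ slots while each of its children covers at most $m/2$. The component records the rule at this node and the spans of its two children, so there are $O(m^3)$ components.

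Given the component, three parts of the parse tree are chosen independently. These are the two child subtrees, and the rest of the tree with the node replaced by a hole. Their lengths satisfy $m_i\le\lceil m/2\rceil$ and $\sum_i(m_i-1)=m-2$. Hence $d\le\lceil\log_2n\rceil$, and the costs of the factors sum to at most $(m-1)^\alpha$.

To draw a component from its posterior, we compute the inside table, summing over the unobserved words. We then sample a parse tree from the top down in $O(m^2)$ time.

The table takes $O(m^\alpha)$ operations by Valiant's method [Val75, BS07], which we recall. It is the strictly upper triangular solution of $Y=Y_0+Y\circ Y$. Here $Y_0$ holds the slot weights, and $\circ$ multiplies matrices of vectors according to the binary rules, using $O(1)$ ordinary matrix products. First find the two diagonal blocks $Y_1,Y_2$ recursively. The remaining block satisfies an equation
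$$Z=Z_0+Y_1\circ Z+Z\circ Y_2 .$$
Take its four quarters in the order lower left, upper left, lower right, upper right. After $O(1)$ block products, each satisfies an equation of the same form. The resulting recurrence $f(m)=4f(m/2)+O(m^\alpha)$ has solution $O(m^\alpha)$, since $\alpha>2$. ∎

With $\omega<2.38$ [CW90], the query time is $O(n^{1.38})$. The bound $\omega\le9/4$ in the recent preprint [Ope26] would lower it to $O(n^{1.26})$. For comparison, parsing again takes about $n^\omega$ time per query, and the classical exact algorithm for prefix probabilities takes $O(n^2)$ per word in left-to-right order [JL91]. Conditional lower bounds for related dynamic parsing problems on worst-case inputs are given in [HNS25].

## 4 ANNOUNCED SESSIONS

An average error bound allows a few queries to be answered badly. If the operations are known in advance, we can find these queries by simulation and give them more time.

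**Theorem 7:** Suppose that a fixed sequence of updates and $Q$ queries on a circuit of size $S$ is announced in advance. The values are drawn from the model and revealed only as the updates occur. The session can be served in total time $\tilde O(\varepsilon^{-6}(S+Q))$ so that *each* answer has expected squared error at most $\varepsilon^2$.

**Proof:** Let $\mathcal Q$ be a nonempty subset of the queries. Consider the session that contains all updates and only these queries, each with budget $b=\lceil 8M/(\varepsilon^2|\mathcal Q|)\rceil$. The schedule of each piece is now deterministic.

For $t\in\mathcal Q$, let
$$G_t=\sum_C D(\nu^C_\eta\|\nu^C_\sigma).$$
The sum is over the at most $d$ pieces $C$ of the true tree for which $t$ is a stale use, and $\sigma,\eta$ are the starting and ending times of the supplier. Since $t\le\eta$, Lemmas 2 and 4 give
$$E\,D(Bel_t\|\mu_t)\le E\,G_t .$$
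Inequality (3) already charges each unit of budget for the whole interval $(\sigma,\eta]$. The proof of Theorem 5 therefore also shows that $b\sum_tE\,G_t\le M$. So at least half of the queries in $\mathcal Q$ have $E\,G_t\le\varepsilon^2/4$.

We can sample all the $G_t$ together. Draw a synthetic true tree and its values, and follow the schedules on that tree. At each installation, compute the posteriors of all pieces in the affected subtree, both at the starting time of the job and at the current time. Do the same for the whole tree at times 0 and $T$. Lemma 3 computes each posterior in linear time, so an installation at $C$ costs $O(s(C)d)$, which its credit covers. One simulation thus takes $O(Sd+|\mathcal Q|bd^2)=\tilde O(\varepsilon^{-2}S+Q)$ time.

To bound the variance, condition on $\mathcal E_C$ and let $Z$ be the true component of $C$. Then
$$D(\nu_\eta\|\nu_\sigma)\le E[\ln(1/\nu_\sigma(Z))\mid H_\eta].$$
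Since $Z$ has at most $e^h$ values, $\ln(1/\nu_\sigma(Z))$ exceeds $h+y$ with probability at most $e^{-y}$. Its second moment is therefore at most $(h+2)^2$. Jensen's and Minkowski's inequalities give $E\,G_t^2\le d^2(h+2)^2$.

Consequently, medians of means over $\tilde O(\varepsilon^{-4})$ simulations estimate every $E\,G_t$ to within $\varepsilon^2/8$, except with probability $\varepsilon^2/(4Q)$. *Assign* to this session the $\lceil|\mathcal Q|/2\rceil$ queries with the smallest estimates. Each has $E\,G_t\le\varepsilon^2/2$.

Start with all the queries, and repeat on those not yet assigned. This gives at most $1+\log_2Q$ sessions. At run time we execute all of them, each with $\lceil1/(2\varepsilon^2)\rceil$ copies, and take each answer from the session to which its query was assigned.

The bias contributes at most $\varepsilon^2/4$ to the expected squared error, the variance at most $\varepsilon^2/2$, and failure of the estimates at most $\varepsilon^2/4$. The simulations dominate the running time. ∎

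For example, all $n$ conditionals $P(X_{v_t}=x_t\mid X_{v_1},\dots,X_{v_{t-1}})$, for any prescribed order $v_1,\dots,v_n$ and values $x_t$, can be estimated along a sample of the model in $\tilde O(S)$ time at constant accuracy.

## 5 SESSIONS WITH FEEDBACK

A user who reacts to our answers may learn something about the stored samples. We can protect them with noise, following the use of differential privacy for robust streaming in [HKM+20].

We need one result from adaptive data analysis [DFH+15, BNS+16]. An analyst chooses $Q$ functions with values in $[0,1]$, each after seeing the earlier answers. A mechanism holds $r$ independent samples from a distribution, and answers with their empirical mean plus suitable noise. For
$$r=\sqrt Q\,a^{-2}\,\mathrm{polylog}\big(Q/(a\beta)\big),$$
all the answers are within $a$ of the true means with probability at least $1-\beta$.

**Theorem 8:** Let $Q\le S$ be known, and allow the operations of a session to depend on earlier answers as well. After $\tilde O(\varepsilon^{-2}S\sqrt Q)$ preprocessing, updates take $O(1)$ time and each of $Q$ queries takes $\tilde O(\varepsilon^{-4}S/\sqrt Q)$ time. The expected squared error, averaged over the queries, is at most $\varepsilon^2$.

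**Proof:** Use the budget $b=\lceil4M/(\varepsilon^2Q)\rceil$. The samples are the random tapes of $r$ copies of the data structure. The query at time $t$ defines a function of a tape: whether a copy with that tape, run on the history so far, returns $x$. Its true mean is $\mu_t(x)$. Apply the mechanism with $a=\varepsilon/2$ and $\beta=\varepsilon^2/4$, and clip its answers to $[0,1]$.

The distribution $\mu_t$ refers to a fresh, independent copy. For that copy, the user and the mechanism together form a user of the kind allowed in Section 2, with the $r$ tapes and the noise as private randomness. Theorem 5 therefore gives
$$E\sum_t\big(\mu_t(x)-Bel_t(x)\big)^2\le \frac{M}{2b}.$$
The expected total squared error is at most $\beta Q+2a^2Q+M/b\le\varepsilon^2Q$. A query takes $O(rbd^2)$ time. ∎

## 6 LIMITS

The query time $\tilde O(S/Q)$ cannot be improved substantially without improving ordinary inference. Suppose that a data structure has constant update time, query time $\tau$ and average squared error $\varepsilon^2$. Enter all the evidence, repeat one query $Q$ times, and average the answers. After preprocessing, this estimates a single posterior on model-drawn evidence in $O(n+\tau Q)$ time, with expected squared error at most $\varepsilon^2$.

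Some relaxation of the worst-case problem also appears necessary. Under the online matrix-vector (OMv) conjecture, no algorithm can preprocess a $k\times k$ Boolean matrix $A$ in polynomial time and then compute $k$ Boolean products $u^{\rm T}Av$ online, in total time $O(k^{3-\gamma})$ and with error probability at most $1/3$, for any constant $\gamma>0$ [HKNS15].

**Proposition 9:** Assume the OMv conjecture, and let $\gamma>0$. No data structure for circuits with polynomial preprocessing, update time $O(S^{1/2-\gamma})$ and query time $O(S^{1-\gamma})$ can answer each query to within $1/4$, with probability $2/3$, for *arbitrary* evidence values. This holds even if evidence is only added.

**Proof:** Add to $A$ a row and a column numbered 0, whose only nonzero entry is $A_{00}=1$. Let $(I,J)$ be a uniformly random nonzero entry, and put $\lambda=4k^2$. Give each row $i$ a supply of $6k$ conditionally independent binary sensors. Each reads 1 with probability $\lambda/(\lambda+1)$ if $I=i$, and with probability $1/(\lambda+1)$ otherwise. Treat the columns in the same way.

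Given $I=i$, the row sensors have a product distribution. Sharing prefix and suffix products over the rows gives all these distributions in total size $O(k^2)$, and likewise for the columns. One sum over the nonzero entries completes a circuit of size $O(k^2)$.

A reading of 1 multiplies the relative weight of its row or column by $\lambda$, and a reading of 0 divides it by $\lambda$. Given $u$ and $v$, enter two readings of 1 for each row in $u$ and each column in $v$, and three for row 0. The entry $(0,0)$ now has weight $\lambda^3$.

If $u^{\rm T}Av=1$, some entry has weight $\lambda^4$, so $Bel(I=0)\le1/5$. Otherwise the other entries have total weight at most $k^2\lambda^2=\lambda^3/4$, so $Bel(I=0)\ge4/5$. One query distinguishes the two cases. We then cancel the readings by entering equally many zeros.

In all there are $O(k^2)$ updates and $k$ queries. Taking majorities over $O(\log k)$ copies contradicts the conjecture. ∎

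## 7 CONCLUSION

On evidence drawn from the model, answering queries as the evidence arrives costs little more than answering one query at the end, if a small average error is acceptable. This holds for every smooth, decomposable circuit. The fixed tree of [DGKP95] is replaced by a tree sampled from the posterior, and the entropy of each split bounds the error caused by resampling it rarely.

Three questions remain. We do not know whether, for general circuits, the guarantee for each individual query in Theorem 7 can be obtained without announcing the operations. We do not know whether the factor $\sqrt Q$ in Theorem 8 is necessary. Finally, Lemma 2 fails when evidence is retracted or does not follow the model. The time bounds still hold for any evidence values, but an error bound for those settings would need a different argument.
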